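\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\mJ}{\mathfrak J}
\newcommand{\Pm}{\RR[x]_m}
\newcommand{\Sm}{\Sigma[x]_m}
\newcommand{\Bm}{\mathcal B[x]_m}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
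\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[Sparse and Stable Theorems of the Alternative]{Sparse and Stable Theorems of the Alternative for Polynomial Systems with Universal Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We strengthen the theorem of the alternative of Guo, Guo and Li for Jensen-type polynomials with universal quantifiers. Their theorem certifies the infeasibility of a strict system by a sum of squares (SOS) obtained from an unspecified measure on the constraints. We show that, in $n$ variables, $n+1$ constraints always suffice, whatever the degree and without any convexity. The result extends to matrix inequalities, where it gives a sharp bound of Barvinok--Pataki type on the ranks of the multipliers. It holds under a weakened Jensen condition, which is also necessary if the alternative is to hold for all right-hand sides. We remove the additional hypothesis that was required for certificates with SOS densities, and show that the density can be a single square. We then drop the Jensen condition. For an arbitrary polynomial system, an equally sparse certificate exists up to an additive error that is linear in the failure of Jensen's inequality, with a factor depending only on $n$ and the degree. Applications to semi-infinite optimization and examples showing sharpness are included.
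\end{abstract}

\maketitle

\section{Introduction}

A theorem of the alternative explains why a system of inequalities has no solution by exhibiting a nonnegative combination of its members. For convex functions this is the theorem of Fan, Glicksberg and Hoffman \cite{FGH}. Convexity also makes the explanation short. By Helly-type arguments, $n+1$ members of a compact family of convex functions on $\RR^n$ are enough \cite{BKS,Rock}, and a regular convex semi-infinite program has the same value as a subprogram with $n$ constraints \cite{Borwein,Levin}. For linear matrix inequalities, the corresponding statement is the rank bound of Barvinok and Pataki \cite{Barvinok,Pataki}. The alternative itself extends to convexlike families \cite{Fan,Jeyakumar}. There, however, the convexity lies in the space of values, so the usual proofs give no bound in terms of $n$.

For polynomial data, one wants the combination to be a sum of squares (SOS), since this can be verified by semidefinite programming. Guo and Sun \cite{GuoSun} combined the reduction of \cite{Borwein,Levin} with SOS techniques for convex semi-infinite polynomial systems. Guo and Wang \cite{GW1} treated robust matrix inequalities under SOS-convexity by means of matrix-valued measures. Without convexity, the Positivstellens\"atze of Hu, Klep and Nie \cite{HKN} and of Guo and Wang \cite{GW2} handle universal quantifiers, at the price of multipliers that depend on $x$ and have growing degree.

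Recently, Guo, Guo and Li \cite{GGL} identified a nonconvex setting in which multipliers independent of $x$ suffice. They call a set $\mJ$ of polynomials of degree at most $m$ a \emph{Jensen class} if, for every normalized functional $L$ that is nonnegative on squares, there is a point $\Phi(L)\in\RR^n$ with
\[
g(\Phi(L))\le L(g)\qquad\text{for all }g\in\mJ .
\]
Examples are the SOS-convex polynomials \cite{Lasserre}, the polynomials with essentially nonpositive coefficients (compare \cite{HLQ}), and several classes of compositions. Their main result \cite[Theorem 5.1]{GGL} concerns a system
\begin{equation}\label{eq:scalar}
f_0(x)<0,\ \ldots,\ f_J(x)<0,\qquad f(x,y)<0\quad\forall\,y\in\Y,
\end{equation}
where $\Y$ is compact and all $f_j$ and $f(\cdot,y)$ lie in one Jensen class. It states that \eqref{eq:scalar} is infeasible if and only if $\sum_j\lambda_jf_j+\int f(\cdot,y)\ud\mu(y)$ is SOS for some nonnegative $\lambda_j$ and $\mu$ of total mass one. If the class also contains $\Theta_m=1+\sum_ix_i^m$, then $\mu$ can be given an SOS density after $\varepsilon\Theta_m$ is added.

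Carath\'eodory's theorem reduces such a certificate to about $\binom{n+m}{m}$ terms. Some Jensen classes become convex after a change of variables in $\RR^n$, and for those Helly's theorem does better. The definition supplies no such structure, however. The map $\Phi$ is arbitrary, sublevel sets can be disconnected, and Helly's theorem is false for the closed sublevel sets of a Jensen class (Example~\ref{ex:nonstrict}). We therefore ask: \emph{how many constraints does a certificate need in the absence of convexity, and how much of Jensen's inequality does it need?}

We show that the answer to the first question is $n+1$, as in the convex case. The reason is a dimension count. If a shortest certificate has $k+1$ terms, then a certain polynomial map $\RR^n\to\RR^k$ has an image that is dense in a ball, and this forces $k\le n$. For the second question, we attach to every system a number $\delta\in[0,\infty]$, its \emph{Jensen defect}, which vanishes for Jensen classes. The exact alternative holds for all right-hand sides precisely when $\delta=0$, and a sparse approximate alternative holds whenever $\delta$ is finite.

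Our contributions are the following.
\begin{enumerate}
\item We prove the alternative with at most $n+1$ terms, assuming only $\delta=0$ (Theorem~\ref{th:alt}). The theorem covers quantified matrix inequalities, an extension proposed in \cite[Section 8]{GGL}. The ranks $p_i$ of the matrix multipliers then satisfy $\sum_ip_i(p_i+1)/2\le n+1$, and this bound is sharp.
\item In the same theorem we remove the hypothesis $\Theta_m\in\mJ$, make the density a single square, and give an exact form of the certificate with no perturbation in $x$.
\item For arbitrary polynomial systems, we obtain equally sparse certificates with additive error $C(n,m)\,\delta$ (Theorem~\ref{th:stable}). The dependence on $m$ cannot be avoided.
\item For a convex cone of polynomials satisfying a mild boundedness condition, we show that the condition $\delta=0$ need only be tested on $n+2$ members at a time, and that $n+2$ is optimal (Theorem~\ref{th:local}).
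\item We reduce Jensen-type semi-infinite programs to $n$ constraints, and prove that the lower-bound hierarchy of \cite{GGL} converges on every compact feasible set with a Slater point (Theorem~\ref{th:cert}).
\end{enumerate}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:weak} studies the Jensen defect. The exact and the approximate alternative are proved in Sections~\ref{sec:alt} and~\ref{sec:stable}. Section~\ref{sec:cert} treats nonnegativity certificates, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. Two technical proofs are deferred to the appendices.

\section{Notation and Preliminaries}\label{sec:pre}

Throughout, $x=(x_1,\ldots,x_n)$ and $m\ge2$ is even. The space $\Pm$ of polynomials of degree at most $m$ has dimension $N\coloneqq\binom{n+m}{m}$. Its SOS elements form a closed convex semialgebraic cone $\Sm$. As in \cite{GGL}, $\Bm$ is the set of linear functionals $L$ on $\Pm$ that are nonnegative on $\Sm$ and satisfy $L(1)=1$. It contains the evaluations $L_u(g)\coloneqq g(u)$, $u\in\RR^n$. We write $\bS^p$ for the real symmetric $p\times p$ matrices, with $\langle A,B\rangle=\tr(AB)$. The relative interior and relative boundary of a convex set $E$ are $\ri E$ and $\partial E$. For the Tarski--Seidenberg theorem and the dimension of semialgebraic sets, see \cite[Chapter 2]{BCR}.

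By Hurwitz's theorem (see \cite{Reznick}), the form $\sum_{i=0}^n\alpha_ix_i^m-m\prod_{i=0}^nx_i^{\alpha_i}$ is SOS whenever the nonnegative integers $\alpha_i$ sum to $m$. Hence $\Theta_m-x^\alpha\in\Sm$ for $|\alpha|\le m$. Also $\Theta_m+x^\alpha\in\Sm$, because either $x^\alpha$ is a square or its sign can be reversed by changing the sign of a variable. Thus $\Theta_m$ is an interior point of $\Sm$.

\begin{lemma}\label{lem:sep}
If a nonempty compact convex set $\cT\subset\Pm$ is disjoint from $\Sm$, then some $L\in\Bm$ is negative on $\cT$.
\end{lemma}
\begin{proof}
Strict separation gives a functional $L'$ that is nonnegative on $\Sm$ and negative on $\cT$. For small $\tau>0$, the functional $L'+\tau L_0$ has the same properties and is positive at $1$. Normalize it.
\end{proof}

Define
\[
\varphi(g)\coloneqq\inf_{L\in\Bm}L(g)\in[-\infty,\infty),\qquad g\in\Pm .
\]
This function is concave and upper semicontinuous, so it attains its maximum on each nonempty compact set. It satisfies $\varphi(g)\le g(u)$ for all $u$. Applying Lemma~\ref{lem:sep} to a singleton, we get, for $\gamma\in\RR$,
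\begin{equation}\label{eq:phi}
\varphi(g)\ge\gamma\iff g-\gamma\in\Sm .
\end{equation}

We also need two standard facts about algebraic hypersurfaces.

\begin{lemma}\label{lem:sa}
\begin{enumerate}[\upshape (a)]
\item For a semialgebraic set $W\subset\RR^a\times\RR^k$ there is an integer $D$ such that every fiber $W_w\subset\RR^k$, $w\in\RR^a$, with empty interior lies in the zero set of a nonzero polynomial of degree at most $D$.
\item For all $k,D$ there is $M\ge1$ with the following property. If $R\ne0$ is a polynomial on $\RR^k$ of degree at most $D$, then each closed ball of radius $\varrho$ contains a point at distance at least $\varrho/M$ from every zero of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Describe $W$ by sign conditions on polynomials $P_1,\ldots,P_l$, and take the product of those $P_i(w,\cdot)$ that are not identically zero. A point of $W_w$ at which this product is nonzero is interior to $W_w$.

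(b) We may take the unit ball, and assume that the maximum of $|R|$ on it is $1=|R(b)|$. By equivalence of norms, $\|\nabla R\|\le M$ on the ball of radius $2$, for some $M=M(k,D)\ge1$. So $R$ has no zero at distance less than $1/M$ from $b$.
\end{proof}

\section{The Jensen defect and weak Jensen classes}\label{sec:weak}

We first introduce a measure of the failure of Jensen's inequality. We then show that, for cones, its vanishing can be tested on small subsets.

\subsection{Definition and basic properties}
The following quantity plays a role similar to that of the measure of nonconvexity of Aubin and Ekeland \cite{AE}.

\begin{definition}[Jensen defect \& weak Jensen class]
The \emph{Jensen defect} of a nonempty compact set $\cS\subset\Pm$ is
\[
\delta(\cS)\coloneqq\max\Big\{0,\ \sup_{L\in\Bm}\ \inf_{u\in\RR^n}\ \max_{g\in\cS}\,\big(g(u)-L(g)\big)\Big\}\in[0,\infty].
\]
A set $\mJ\subset\Pm$ is a \emph{weak Jensen class} if each of its nonempty compact subsets has defect zero.
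\end{definition}

Taking $u=\Phi(L)$ shows that Jensen classes are weak Jensen classes. Since $g(u)-L(g)$ is linear in $g$ and vanishes on constants,
\begin{equation}\label{eq:mono}
\delta(\cT)\le\delta(\cS)\qquad\text{for nonempty compact }\cT\subset\conv\cS+\RR .
\end{equation}

\begin{example}
Let $h(x)=(x_1,x_1x_2)$, let $d\ge2$ be even, and put $m=2d$. Let $\mJ$ consist of all $g\circ h$ with $g$ SOS-convex of degree at most $d$. By \cite[Theorem 2.6]{Lasserre}, $L(g\circ h)\ge g(L(h_1),L(h_2))$ for all $L\in\Bm$. As $h(\RR^2)$ is dense in $\RR^2$, the set $\mJ$ is a weak Jensen class. It is not a Jensen class. Indeed, it contains $\pm h_1$ and $\pm h_2$, so the functional $L=\frac12(L_{(1,1)}+L_{(-1,-1)})$ of \cite[Example 3.2]{GGL} would give $h(\Phi(L))=(0,1)$, which is impossible.
\end{example}

\begin{lemma}\label{lem:minimax}
If $\cT\subset\Pm$ is nonempty, compact and convex, and $\delta(\cT)<\infty$, then
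\[
\inf_{u\in\RR^n}\max_{g\in\cT}g(u)\le\max_{g\in\cT}\varphi(g)+\delta(\cT).
\]
\end{lemma}
\begin{proof}
Take a real $\beta>\max_{\cT}\varphi$. By \eqref{eq:phi}, $\cT-\beta$ is disjoint from $\Sm$. Lemma~\ref{lem:sep} gives $L\in\Bm$ with $L<\beta$ on $\cT$. So the left-hand side is at most $\beta+\delta(\cT)$.
\end{proof}

\subsection{A local-to-global principle}
The boundedness hypothesis below holds, for instance, for every convex cone containing $\Theta_m$.

\begin{theorem}[Testing on $n+2$ polynomials]\label{th:local}
Let $\mJ\subset\Pm$ be a convex cone such that some $g_*\in\ri\mJ$ is bounded below on $\RR^n$. If every nonempty subset of $\mJ$ with at most $n+2$ elements has defect zero, then $\mJ$ is a weak Jensen class.
\end{theorem}
\begin{proof}
Give $W=\spn\mJ$ a Euclidean norm. Put $e(u)=L_u|_W$, and let $K\subset W^*$ be the closure of the convex set $\{L|_W\mid L\in\Bm\}$.

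\emph{Step 1. If $z\in K$ minimizes $z'\mapsto z'(g)$ on $K$ for some $g\in\ri\mJ$, then $z$ lies in the closure of $e(\RR^n)$.}
Suppose not. The closure $\Omega$ of the set of unit vectors $(e(u)-z)/\|e(u)-z\|$ is compact and semialgebraic, of dimension at most $n$. The set
\[
\{(\xi,w_1,\ldots,w_{n+1})\in\Omega\times W^{n+1}\mid \xi(w_1)=\cdots=\xi(w_{n+1})=0\}
\]
has dimension at most $n+(n+1)(\dim W-1)<\dim W^{n+1}$. Hence some $w_1,\ldots,w_{n+1}$ have no common zero on $\Omega$. As $\|e(u)-z\|$ is bounded away from zero, there is $c>0$ with
\begin{equation}\label{eq:far}
\max_{1\le i\le n+1}|w_i(u)-z(w_i)|\ge c\qquad\forall\,u\in\RR^n .
\end{equation}
Put $w_0=-\sum_{i=1}^{n+1}w_i$, and choose $\theta>0$ such that $g_i=g+\theta w_i\in\mJ$ for $0\le i\le n+1$. These polynomials form a set of defect zero, and $z$ is a limit of functionals $L|_W$. So for each $\varepsilon>0$ there is $u$ with $g_i(u)-z(g_i)\le\varepsilon$ for all $i$. Since $g(u)\ge z(g)$, the $n+2$ numbers $w_i(u)-z(w_i)$ are at most $\varepsilon/\theta$. They sum to zero, so each has modulus at most $(n+1)\varepsilon/\theta$. For small $\varepsilon$ this contradicts \eqref{eq:far}.

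\emph{Step 2.} Fix a nonempty compact $\cS\subset\mJ$, a functional $L\in\Bm$ and $\theta>0$. Put $z_0=L|_W$ and $a=L(g_*)-\inf g_*$. Since $\delta(\{g_*\})=0$, we have $(z-z_0)(g_*)\ge-a$ for $z\in K$. Let $B\subset\ri\mJ$ be a closed ball in $W$ with center $g_*$ and radius $\varrho>0$. The set $\cT=\conv(B\cup(\cS+\theta g_*))$ is a compact subset of $\ri\mJ$, and
\[
\Psi(z)\coloneqq\max_{g\in\cT}(z-z_0)(g)\ge-a+\varrho\|z-z_0\|\qquad(z\in K).
\]
Thus $\Psi$ has a minimizer $z$ on $K$, and $\Psi(z)\le\Psi(z_0)=0$. The subgradients of $\Psi$ lie in $\cT$. By the optimality condition \cite[Theorem 27.4]{Rock}, $z$ therefore minimizes some $g\in\cT$ on $K$. By Step 1, $z$ is a limit of points $e(u)$. For $f\in\cS$ we have $(z-z_0)(f)\le-\theta(z-z_0)(g_*)\le\theta a$. Therefore $\inf_u\max_{f\in\cS}(f(u)-L(f))\le\theta a$. Let $\theta\to0$.
\end{proof}

\section{Sparse theorems of the alternative with universal quantifiers}\label{sec:alt}

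From now on, $\Y\subset\RR^\Gamma$ is nonempty and compact, $f_0,\ldots,f_J\in\Pm$, and
\[
F(x,y)=\sum_{|\alpha|\le m}F_\alpha(y)x^\alpha,\qquad F_\alpha:\Y\to\bS^p\ \text{continuous}.
\]
We fix a finite nonnegative Borel measure $\nu$ with support $\Y$, and put $\bar f=\int_\Y\tr F(\cdot,y)\ud\nu(y)$. The system under study is
\begin{equation}\label{eq:sys}
f_0(x)<0,\ \ldots,\ f_J(x)<0,\qquad F(x,y)\prec0\quad\forall\,y\in\Y. \tag{S}
\end{equation}
For $p=1$ this is \eqref{eq:scalar}. A point solves \eqref{eq:sys} exactly when every member of the compact set
\[
\cS\coloneqq\{f_0,\ldots,f_J\}\cup\{v^TF(\cdot,y)v\mid y\in\Y,\ \|v\|=1\}
\]
is negative there. Let
\[
r\coloneqq\max_{u\in\RR^n}\dim\spn\{\nabla g(u)\mid g\in\cS\}\le n .
\]

\begin{definition}[Multipliers and their size]
A \emph{multiplier} $\omega$ consists of numbers $\lambda_0,\ldots,\lambda_J\ge0$, distinct points $y_1,\ldots,y_s\in\Y$ with $s\ge0$, and positive semidefinite matrices $\Lambda_1,\ldots,\Lambda_s\in\bS^p$, such that $\sum_j\lambda_j+\sum_i\tr\Lambda_i=1$. We put
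\[
g_\omega\coloneqq\sum_{j=0}^J\lambda_jf_j+\sum_{i=1}^s\langle\Lambda_i,F(\cdot,y_i)\rangle,\qquad
\size(\omega)\coloneqq|\{j\mid\lambda_j>0\}|+\sum_{i=1}^s\binom{\rank\Lambda_i+1}{2}.
\]
\end{definition}

By the spectral theorem, the polynomials $g_\omega$ are exactly the elements of $\conv\cS$. For $p=1$, the size is the number of nonzero terms in $g_\omega$.

\begin{assumption}\label{as:weak}
The set $\cS$ is contained in a weak Jensen class. Equivalently, $\delta(\cS)=0$.
\end{assumption}

\begin{theorem}[Sparse theorem of the alternative]\label{th:alt}
Let Assumption~\ref{as:weak} hold. Then one, and only one, of the following is true:
\begin{enumerate}
\item[\upshape (i)] the system \eqref{eq:sys} has a solution;
\item[\upshape (ii)] there is a multiplier $\omega$ with $g_\omega\in\Sm$ and $\size(\omega)\le r+1\le n+1$.
\end{enumerate}
Each of the next two statements is equivalent to {\upshape (ii)}:
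\begin{enumerate}
\item[\upshape (iii)] there are $\lambda_j\ge0$ and $\sigma_0\in\Sm$ such that, for every $\varepsilon>0$, some symmetric polynomial matrix $Q(y)$ satisfies $\sum_j\lambda_j+\int_\Y\tr(Q^2-\varepsilon I)\ud\nu=1$ and
\[
\sum_{j=0}^J\lambda_jf_j+\int_\Y\langle Q(y)^2-\varepsilon I,F(\cdot,y)\rangle\ud\nu(y)=\sigma_0;
\]
\item[\upshape (iv)] for every $\varepsilon>0$, there are $\lambda_j\ge0$ and a symmetric polynomial matrix $Q(y)$ with $\sum_j\lambda_j+\int_\Y\tr Q^2\ud\nu=1$ and
\[
\sum_{j=0}^J\lambda_jf_j+\int_\Y\langle Q(y)^2,F(\cdot,y)\rangle\ud\nu(y)+\varepsilon\Theta_m\in\Sm .
\]
\end{enumerate}
Conversely, suppose that Assumption~\ref{as:weak} fails. Then there are $c_j\in\RR$ and $B\in\spn\{I,F_\alpha\mid|\alpha|\le m\}$ such that the data $f_j-c_j$ and $F(x,y)-B(y)$ satisfy neither {\upshape (i)} nor {\upshape (ii)}, even if the bound on the size is dropped.
\end{theorem}

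Before giving the proof, we state the scalar case and compare it with earlier work.

\begin{corollary}[Helly-type theorem for Jensen-type polynomials]\label{cor:helly}
Suppose that \eqref{eq:scalar} has no solution and that all $f_j$ and $f(\cdot,y)$ lie in one weak Jensen class. Then a convex combination of at most $n+1$ of these polynomials is SOS. In particular, at most $n+1$ of the inequalities already have no common solution.
\end{corollary}

\begin{remark}[Comparison with the literature]
Take $p=1$, $F$ polynomial, and $\cS$ inside a Jensen class. Then (ii) gives statement (ii) of \cite[Theorem 5.1]{GGL} with an atomic measure and at most $n+1$ terms in total. Likewise, (iv) gives statement (iii) of that theorem with the density $Q^2$, and without the hypothesis $\Theta_m\in\mJ$. For convex data, the count $n+1$ is classical \cite{BKS,Borwein,Levin}. For affine data, the bound on the size is the Barvinok--Pataki bound \cite{Barvinok,Pataki}. We know of no earlier bound independent of $m$ for general Jensen classes. The converse is elementary, and is an SOS analogue of known characterizations of Gordan-type theorems; see \cite{RuizGalan}.
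\end{remark}

The proof rests on two propositions. The first says that the slopes of $\varphi$ at interior points of a family are close to values of a polynomial map. We will produce many such slopes by tilting, a device borrowed from the proof of Aleksandrov's maximum principle \cite{Gutierrez}.

\begin{proposition}\label{prop:tilt}
Let $E\subset\RR^k$ be compact and convex, let $g,h_1,\ldots,h_k\in\Pm$, and put $g_t=g+\sum_it_ih_i$ and $h=(h_1,\ldots,h_k)$. Assume that $\delta(\{g_t\mid t\in E\})\le\delta<\infty$. Let $b\in\RR^k$, and suppose that $\varphi(g_t)-b^Tt$ attains a finite maximum over $E$ at $t_b$. If $E$ contains the closed ball with center $t_b$ and radius $\varrho>0$, then
\[
\dist(b,h(\RR^n))\le\delta/\varrho .
\]
\end{proposition}
\begin{proof}
Let $\beta$ be the maximum, and let $\varepsilon>0$. Apply Lemma~\ref{lem:minimax} and \eqref{eq:mono} to $\{g_t-b^Tt\mid t\in E\}$. This gives $u\in\RR^n$ with
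\[
g_t(u)-b^Tt\le\beta+\delta+\varepsilon\qquad\forall\,t\in E .
\]
On the other hand, $g_{t_b}(u)-b^Tt_b\ge\varphi(g_{t_b})-b^Tt_b=\beta$. Subtracting, we get $(t-t_b)^T(h(u)-b)\le\delta+\varepsilon$ for all $t\in E$. Hence $\varrho\|h(u)-b\|\le\delta+\varepsilon$.
\end{proof}

The second proposition is an exact, matrix-valued counterpart of the approximation result \cite[Proposition 5.1]{GGL}, for finitely many test functions.

\begin{proposition}\label{prop:density}
Let $\cH$ be a finite-dimensional space of continuous maps $\Y\to\bS^p$. Let $y_1,\ldots,y_s\in\Y$, let $\Lambda_1,\ldots,\Lambda_s\succeq0$, and let $\varepsilon>0$. Then some symmetric polynomial matrix $Q$ satisfies
\[
\int_\Y\langle Q^2-\varepsilon I,H\rangle\ud\nu=\sum_{i=1}^s\langle\Lambda_i,H(y_i)\rangle\qquad\forall\,H\in\cH .
\]
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:density}.
\end{proof}

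Finally, we describe the face of a multiplier $\omega$. Let $E_\omega$ be the set of multipliers $\omega'$ that have the same points $y_i$, satisfy $\lambda'_j=0$ whenever $\lambda_j=0$, and have $\operatorname{range}\Lambda_i'\subset\operatorname{range}\Lambda_i$ for all $i$. Choose orthonormal bases of these ranges. Then $E_\omega$ becomes the set of all block diagonal matrices $X\succeq0$ with $\tr X=1$, with a block of order $1$ for each $\lambda_j>0$ and a block of order $\rank\Lambda_i$ for each $\Lambda_i\ne0$. The map $X\mapsto g_X$ is linear. The multiplier $\omega$ corresponds to a positive definite matrix, and $\partial E_\omega$ consists of the singular matrices in $E_\omega$. Consequently,
\begin{equation}\label{eq:face}
\dim E_\omega=\size(\omega)-1,\qquad \size(\omega')<\size(\omega)\quad\forall\,\omega'\in\partial E_\omega .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:alt}]
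{[Not(i) $\Longrightarrow$ (ii)]} If (i) fails, then $\max_{g\in\cS}g(u)\ge0$ for every $u$. By Lemma~\ref{lem:minimax} and \eqref{eq:phi}, the set $\conv\cS$ meets $\Sm$. Choose $\omega$ of least size with $g_\omega\in\Sm$, and suppose that $k\coloneqq\size(\omega)-1>r$.

Use affine coordinates to identify $E_\omega$ with a convex body $E\subset\RR^k$, with $\omega$ at the origin. The point $t\in E$ corresponds to a polynomial $g_t=g_\omega+\sum_it_ih_i\in\conv\cS$, where $h_i\in\spn\cS$. By minimality, \eqref{eq:face} and \eqref{eq:phi}, we have $\varphi(g_t)<0$ on $\partial E$. By upper semicontinuity, $\varphi(g_t)\le-\eta$ on $\partial E$ for some $\eta>0$.

Let $b\in\RR^k$ be so small that $|b^Tt|<\eta$ on $E$. Then $\varphi(g_t)-b^Tt$ is nonnegative at the origin and negative on $\partial E$. Its maximum over $E$ is therefore finite and attained at an interior point. Proposition~\ref{prop:tilt}, with $\delta=0$, shows that $b$ lies in the closure of $h(\RR^n)$. So this closure contains a ball.

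But the Jacobian of $h$ has rank at most $r<k$ everywhere. By Sard's theorem, the semialgebraic set $h(\RR^n)$ has empty interior. By Lemma~\ref{lem:sa}(a), it lies in the zero set of a nonzero polynomial, and so does its closure. This is a contradiction.

\smallskip
\noindent[(ii) $\Longrightarrow$ (iii)] Keep the $\lambda_j$, put $\sigma_0=g_\omega$, and apply Proposition~\ref{prop:density} to $\cH=\spn\{I,F_\alpha\mid|\alpha|\le m\}$.

\smallskip
\noindent[(iii) $\Longrightarrow$ (iv)] Since $\Theta_m$ is interior to $\Sm$, there is $M>0$ with $\bar f+M\Theta_m\in\Sm$. Using (iii) with $\varepsilon/M$ in place of $\varepsilon$, we get
\[
\sum_j\lambda_jf_j+\int_\Y\langle Q^2,F\rangle\ud\nu+\varepsilon\Theta_m=\sigma_0+\frac{\varepsilon}{M}(\bar f+M\Theta_m)\in\Sm .
\]
Here $c\coloneqq\sum_j\lambda_j+\int_\Y\tr Q^2\ud\nu\ge1$. Divide by $c$ and add $(\varepsilon-\varepsilon/c)\Theta_m$.

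\smallskip
\noindent[(iv) $\Longrightarrow$ Not(i)] If $u$ solves \eqref{eq:sys}, then $\max_{g\in\cS}g(u)<0$. Evaluating (iv) at $u$ gives $0\le\max_{g\in\cS}g(u)+\varepsilon\Theta_m(u)$, which is false for small $\varepsilon$.

\smallskip
\noindent[Converse] If $\delta(\cS)>0$, there are $L\in\Bm$ and $\varepsilon>0$ with $\max_{g\in\cS}(g(u)-L(g))\ge\varepsilon$ for all $u$. Put $c_j=L(f_j)+\varepsilon$ and $B=\sum_\alpha L(x^\alpha)F_\alpha+\varepsilon I$. The shift replaces each $g\in\cS$ by $g-L(g)-\varepsilon$, so (i) fails. Moreover, $L$ takes the value $-\varepsilon$ on every convex combination of the shifted polynomials, so none of these combinations is SOS.
\end{proof}

\begin{remark}
Let $\mJ$ be a convex cone that contains the constants and satisfies the boundedness hypothesis of Theorem~\ref{th:local}. Suppose that every infeasible strict system of at most $n+2$ members of $\mJ$ has an SOS convex combination. By the converse above and Theorem~\ref{th:local}, $\mJ$ is a weak Jensen class. Thus the alternative for $n+2$ scalar inequalities implies all of Theorem~\ref{th:alt} for every system with $\cS\subset\mJ$.
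\end{remark}

\section{A stable theorem of the alternative for arbitrary polynomials}\label{sec:stable}

In this section we do not impose Assumption~\ref{as:weak}.

\begin{theorem}[Stable theorem of the alternative]\label{th:stable}
For all $n$ and $m$ there is a constant $C(n,m)$ with the following property. If \eqref{eq:sys} has no solution and $\delta(\cS)<\infty$, then some multiplier $\omega$ satisfies
\[
g_\omega+C(n,m)\,\delta(\cS)\in\Sm,\qquad\size(\omega)\le r+1\le n+1 .
\]
\end{theorem}

The constant is independent of $J$, $p$, $\Gamma$, $\Y$ and the magnitude of the coefficients. We do not compute it.

The argument of Section~\ref{sec:alt} does not suffice here. The maximizers $t_b$ may lie very close to $\partial E$, and Proposition~\ref{prop:tilt} then says little. We will measure distances in a Dikin ellipsoid, as in interior-point theory \cite{NN}, centered at a point where $\varphi$ is sufficiently curved. The next lemma is used to find that point. It says that a monotone algebraic function makes a definite part of its total descent on a single dyadic interval.

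\begin{lemma}\label{lem:scale}
Let $A:(0,\infty)\to\RR$ be continuous and nonincreasing. Suppose that its graph lies in the zero set of a nonzero polynomial of degree at most $D$, and that its range contains an open interval of length $\eta>0$. Then $A(\kappa)-A(2\kappa)\ge\eta/(36D^5)$ for some $\kappa>0$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:scale}.
\end{proof}

\begin{proposition}\label{prop:step}
There is a constant $c=c(n,m)$ with the following property. Let $\delta=\delta(\cS)<\infty$, and let $\omega$ be a multiplier with $\varphi(g_\omega)>-\infty$ and $r<\dim E_\omega\le N$. Then $\varphi(g_{\omega'})\ge\varphi(g_\omega)-c\,\delta$ for some $\omega'\in\partial E_\omega$.
\end{proposition}
\begin{proof}
Regard $E=E_\omega$ as a set of block diagonal matrices of order $q$, and put $k=\dim E$. Then $q\le k+1\le N+1$, so only finitely many block patterns occur for given $n$ and $m$. Write
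\[
\psi(X)=\varphi(g_X),\qquad a_1=\max_E\psi\in\RR,\qquad a_0=\max_{\partial E}\psi\ge-\infty .
\]
It suffices to prove that $\eta\le c\,\delta$ for every real $\eta$ with $0<\eta\le a_1-a_0$.

\emph{Step 1. Choice of a center.} Let $G(X)=(\det X)^{1/(2q)}$. On $E$ we have $0\le G\le1$, and $G$ vanishes exactly on $\partial E$. The function
\[
A(\kappa)\coloneqq\max_{X\in E}\big(\psi(X)-\kappa G(X)\big),\qquad\kappa>0,
\]
is finite, nonincreasing and $1$-Lipschitz, and it tends to $a_1$ as $\kappa\to0$. For real $a>a_0$, the compact set $\{\psi\ge a\}$ misses $\partial E$. So $G$ is bounded away from zero on it, and $A(\kappa)\le a$ for large $\kappa$. Hence the range of $A$ contains $(a_0,a_1)$.

By \eqref{eq:phi}, $A(\kappa)$ is the largest $a$ such that $g_X-\kappa G(X)-a\in\Sm$ for some $X\in E$. For a fixed block pattern, the Tarski--Seidenberg theorem shows that the graph of $A$ is a fiber of one semialgebraic set, the parameter being the linear map $X\mapsto g_X$. By Lemma~\ref{lem:sa}(a), Lemma~\ref{lem:scale} applies with some $D=D(n,m)$. Take the resulting $\kappa$, and let $X_0$ attain the maximum in $A(\kappa)$. Since $A(2\kappa)\ge A(\kappa)-\kappa G(X_0)$,
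\begin{equation}\label{eq:w}
w\coloneqq\kappa G(X_0)\ge\frac{\eta}{36D^5}.
\end{equation}
In particular, $X_0\succ0$.

\emph{Step 2. A quadratic majorant.} For block diagonal symmetric $H$ with $\tr H=0$, let $\xi_1,\ldots,\xi_q$ be the eigenvalues of $X_0^{-1/2}HX_0^{-1/2}$. Then $\|H\|_0\coloneqq(\sum_i\xi_i^2)^{1/2}$ is a Euclidean norm, and $\|H\|_0\le1$ implies $X_0+H\in E$. For $|\xi|\le1$,
\[
1+\frac\xi2-\sqrt{1+\xi}=\frac{\xi^2}{2(1+\sqrt{1+\xi})^2}\ge\frac{\xi^2}{12}.
\]
So for $\|H\|_0\le1$, the arithmetic--geometric mean inequality gives
\[
\frac{G(X_0+H)}{G(X_0)}\le\frac1q\sum_{i=1}^q\sqrt{1+\xi_i}\le1+\frac{\tr(X_0^{-1}H)}{2q}-\frac{\|H\|_0^2}{12q}.
\]
The choice of $X_0$ gives $\psi(X)\le\psi(X_0)+\kappa(G(X)-G(X_0))$ on $E$. Take coordinates $t\in\RR^k$ on the affine hull of $E$ that are centered at $X_0$ and orthonormal for $\|\cdot\|_0$. In these coordinates $E$ contains the unit ball, and for some $b_0\in\RR^k$,
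\begin{equation}\label{eq:major}
\psi(t)\le\psi(0)+b_0^Tt-\frac{w}{12q}\|t\|^2\qquad(\|t\|\le1).
\end{equation}

\emph{Step 3. Tilting.} Write $g_t=g_{X_0}+\sum_it_ih_i$, where $h_i\in\spn\cS$. Let $\|b-b_0\|\le w/(48q)$. For $\|t\|=1/2$, inequality \eqref{eq:major} yields
\[
\psi(t)-b^Tt\le\psi(0)+\frac{w}{96q}-\frac{w}{48q}<\psi(0).
\]
By concavity, every maximizer $t_b$ of $\psi(t)-b^Tt$ on $E$ has $\|t_b\|<1/2$. Proposition~\ref{prop:tilt}, with $\varrho=1/2$, gives $\dist(b,h(\RR^n))\le2\delta$.

Since $r<k$, Sard's theorem shows that $h(\RR^n)$ has empty interior. Apply Lemma~\ref{lem:sa}(a) with the coefficients of $h$ as parameters. It shows that $h(\RR^n)$ lies in the zero set of a nonzero polynomial whose degree is bounded in terms of $n$ and $m$. Every point of a ball of radius $w/(48q)$ is within $2\delta$ of this zero set. Lemma~\ref{lem:sa}(b) now gives $w\le96qM\delta$ with $M=M(n,m)$. Together with \eqref{eq:w}, this proves $\eta\le3456\,D^5(N+1)M\,\delta$.
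\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
Put $\delta=\delta(\cS)$. By Lemma~\ref{lem:minimax}, there is a multiplier $\omega$ with $\varphi(g_\omega)\ge-\delta$. Choose one of least size. Then $\dim E_\omega\le N$. Otherwise the map $X\mapsto g_X\in\Pm$ would be constant on a line through $\omega$ in the affine hull of $E_\omega$. This line meets $\partial E_\omega$, contrary to \eqref{eq:face} and minimality.

Now apply Proposition~\ref{prop:step} as long as the size exceeds $r+1$. Each application lowers the size, so at most $N$ are needed. The final multiplier $\omega'$ has $\varphi(g_{\omega'})\ge-(1+Nc)\delta$. By \eqref{eq:phi}, we may take $C(n,m)=1+Nc$.
\end{proof}

\section{Nonnegativity certificates and semi-infinite optimization}\label{sec:cert}

Consider the problem
\[
f^\star\coloneqq\inf_{x\in\X}f_0(x),\qquad
\X\coloneqq\{x\mid f_j(x)\le0,\ 1\le j\le J,\ \ F(x,y)\preceq0\ \ \forall\,y\in\Y\}.
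\]
A \emph{Slater point} is a point at which all these constraints hold strictly.

\begin{theorem}\label{th:cert}
Let Assumption~\ref{as:weak} hold. Suppose that there is a Slater point $\bar u$ and that $f^\star$ is finite.
\begin{enumerate}[\upshape (i)]
\item There are $\lambda_j\ge0$, distinct $y_i\in\Y$ and $\Lambda_i\succeq0$ such that
\begin{gather*}
f_0-f^\star+\sum_{j=1}^J\lambda_jf_j+\sum_i\langle\Lambda_i,F(\cdot,y_i)\rangle\in\Sm,\\
|\{j\ge1\mid\lambda_j>0\}|+\sum_i\binom{\rank\Lambda_i+1}{2}\le r .
\end{gather*}
In particular, a subproblem with at most $n$ of the constraints has the value $f^\star$.
\item Suppose that $\{x\in\X\mid f_0(x)\le\gamma\}$ is bounded for some $\gamma>f^\star$. Then for every $\varepsilon>0$ there are $\lambda_j\ge0$ and a symmetric polynomial matrix $Q$ with
\[
f_0-f^\star+\varepsilon+\sum_{j=1}^J\lambda_jf_j+\int_\Y\langle Q(y)^2,F(\cdot,y)\rangle\ud\nu(y)\in\Sm .
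\]
\end{enumerate}
\end{theorem}
\begin{proof}
{[Proof of (i)]} Replacing $f_0$ by $f_0-f^\star$ makes \eqref{eq:sys} infeasible, and changes neither $\delta(\cS)$ nor $r$. Take $\omega$ from Theorem~\ref{th:alt}(ii). If $\lambda_0=0$, then $g_\omega(\bar u)<0$, which is impossible. Divide by $\lambda_0$.

\smallskip
\noindent[Proof of (ii)] Let (S$'$) be the system \eqref{eq:sys} with $f_0-\gamma$ in place of $f_0$. Choose $u\in\X$ with $f_0(u)<\gamma$. For small $\tau>0$, the functional $(1-\tau)L_u+\tau L_{\bar u}$ is negative on the compact set of polynomials associated with (S$'$). That set has defect zero, so (S$'$) has a solution.

The solutions of (S$'$) form a bounded set, so $\bar f+M\ge0$ on this set for some $M\in\RR$. Adjoining the inequality $(\bar f+M)/(p\,\nu(\Y))<0$ to (S$'$) gives an infeasible system. Its defect is zero by \eqref{eq:mono}, because $\bar f/(p\,\nu(\Y))\in\conv\cS$. In the certificate given by Theorem~\ref{th:alt}, the new inequality has a positive coefficient, since (S$'$) is feasible. After scaling,
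\[
\bar f+M+b(f_0-\gamma)+\sum_{j=1}^J\lambda_j'f_j+\sum_i\langle\Lambda_i',F(\cdot,y_i')\rangle\in\Sm,
\]
with $b,\lambda'_j\ge0$ and $\Lambda_i'\succeq0$. Add $\theta>0$ times this polynomial to the one in (i). By Proposition~\ref{prop:density}, the sum of $\theta\bar f$ and all the atomic terms equals $\int_\Y\langle Q^2,F\rangle\ud\nu$ for some $Q$. Dividing by $1+\theta b$, we obtain a certificate of the required form for
\[
f_0-\frac{f^\star+\theta(b\gamma-M)}{1+\theta b}.
\]
For small $\theta$ the fraction exceeds $f^\star-\varepsilon$, and it remains to add a positive constant.
\end{proof}

\begin{remark}[Comparison with the literature]
For $p=1$, part (i) sharpens \cite[Theorem 6.1(i)]{GGL} and carries the reduction of \cite{Borwein,Levin} over to Jensen-type polynomials. Part (ii) shows that the lower bounds of \cite[Section 7.2]{GGL}, which optimize over certificates with an SOS density of bounded degree, converge to $f^\star$. In \cite[Theorem 7.3(i)]{GGL}, this is proved when $\Theta_m\in\mJ$ and one of the constraints is $\sum_ix_i^m\le R$. Here compactness of $\X$ is enough. This covers \cite[Example 7.2]{GGL}, which has a compact feasible set but no constraint of that form.
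\end{remark}

\section{Examples}\label{sec:ex}

The following examples mark the limits of the preceding theorems. A finite scalar system is viewed as an instance of \eqref{eq:sys} with $p=1$ and $\Y$ a single point.

\begin{example}[The size bound is sharp]
The $n+1$ inequalities $x_i^m-1<0$, $1\le i\le n$, and $n-\sum_ix_i^m<0$ have no common solution, whereas any $n$ of them have one. These polynomials have essentially nonpositive coefficients, so Corollary~\ref{cor:helly} is sharp for all $n$ and $m$.

Every extremal pattern of ranks also occurs. Let $1\le p_1,\ldots,p_s\le p$ satisfy $\sum_i\binom{p_i+1}{2}=n+1$. Let $x\mapsto(Z_1(x),\ldots,Z_s(x))$ be a linear bijection from $\RR^n$ onto the tuples in $\prod_i\bS^{p_i}$ of total trace zero. Take $J=0$, $f_0=-1$, $\Y=\{1,\ldots,s\}$ and $F(x,i)=\operatorname{Diag}(Z_i(x),-I_{p-p_i})$. The data are affine, and \eqref{eq:sys} is infeasible. If $g_\omega$ is SOS, then $g_\omega(0)\ge0$ forces $\lambda_0$ and the lower blocks of the $\Lambda_i$ to vanish. Since $g_\omega$ must be constant, the upper blocks are a common multiple of the identity. So the multiplier is unique, and $\rank\Lambda_i=p_i$.
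\end{example}

\begin{example}[Helly's theorem fails for nonstrict inequalities]\label{ex:nonstrict}
Let $n=3$, $M\ge2$ and $m=2M+2$. Let $\ell_1,\ldots,\ell_M\in\RR[x_3]$ be the Lagrange basis for the nodes $1,\ldots,M$, and put
\[
g_i=\ell_i(x_3)^2\big(x_1^2+(x_1x_2-1)^2\big),\qquad1\le i\le M .
\]
These polynomials form a Jensen class. To see this, let $L\in\Bm$, so that $L(g_i)\ge0$ for all $i$. If $L(g_i)=0$, the Cauchy--Schwarz inequality gives $L(\ell_ix_1\cdot x_2)=0$ and $L(\ell_i(x_1x_2-1))=0$, whence $L(\ell_i)=0$. As $\sum_i\ell_i=1$, there is an index $i$ with $L(g_i)=\tau^2>0$. Then $\Phi(L)=(\tau,1/\tau,i)$ satisfies $g_j(\Phi(L))\le L(g_j)$ for all $j$.

The sets $\{g_i\le0\}\subset\RR^3$ have empty intersection, but any $M-1$ of them have a common point. Since $M$ is arbitrary, Corollary~\ref{cor:helly} has no analogue for nonstrict inequalities.
\end{example}

\begin{example}[The constant $C(n,m)$ must grow with $m$]
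Let $n=1$, $M\ge1$, $R=\binom{M+2}{2}$ and $m=6R$. List as $z^{(1)},\ldots,z^{(R)}$ the nonnegative vectors in $\frac1M\mathbb Z^3$ with coordinate sum $1$. Hermite interpolation gives $a_1,a_2,a_3\in\RR[x]$ of degree less than $2R$ with $a_i(j)^2=z_i^{(j)}$ and $a_i'(j)=0$ for $1\le j\le R$. With $\pi=\prod_{j=1}^R(x-j)^2$, we have $\sum_ia_i^2-1=\pi w$ for some polynomial $w$. Put
\[
g_i=a_i^2+\pi(1+w^2)-\tfrac13\in\Pm,\qquad i=1,2,3 .
\]
Then $g_i\ge-\frac13$ and $\sum_ig_i=\pi(3+w+3w^2)\ge0$. In particular, the system $g_1,g_2,g_3<0$ is infeasible.

Nonnegative univariate polynomials are SOS. So for $L\in\Bm$, the vector $(L(g_i)+\frac13)_i$ is nonnegative with sum at least $1$. Rounding it up to the grid gives a vector that dominates some $z^{(j)}=(g_i(j)+\frac13)_i$. Hence the defect is at most $1/M$. On the other hand, any two of the $g_i$ equal $-\frac13$ at a common node. Therefore $C(1,m)\ge M/3$, which has order $\sqrt m$. Scaling the $g_i$ shows that the linear dependence on $\delta(\cS)$ in Theorem~\ref{th:stable} is optimal.
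\end{example}

\begin{example}[Theorem~\ref{th:local} is sharp]
Let $m=2$ and $\mJ=\spn\{1,x_1,\ldots,x_n,\|x\|^2\}$. This is not a weak Jensen class: test the polynomials $\pm x_i$ and $\pm\|x\|^2$ against $\frac12(L_u+L_{-u})$ with $u\ne0$. Yet any $n+1$ members $g_i=b_i^Tx+a_i\|x\|^2+c_i$ form a Jensen class. Indeed, the cone
\[
\{d\in\RR^{n+1}\mid(b_i^T,a_i)\,d\le0,\ 1\le i\le n+1\}
\]
contains a line or has interior points. So it contains some $d$ that is not a nonnegative multiple of $(0,\ldots,0,1)$. For $L\in\Bm$, the point $(L(x_1),\ldots,L(x_n),L(\|x\|^2))$ lies in the epigraph of $\|\cdot\|^2$. The ray from this point in the direction $d$ meets the graph at some $(u,\|u\|^2)$, and then $g_i(u)\le L(g_i)$ for all $i$. Thus $n+2$ cannot be lowered.

The boundedness hypothesis cannot be omitted either. Let $n=1$, $m=4$, and let $\mJ$ be the convex cone generated by the constants and the polynomials $f_y=1-x^2(xy-1)^2$, $|y|\le1$. Every nonconstant member tends to $-\infty$ as $x\to\infty$, so all finite subsets have defect zero. The system $f_y(x)<0$, $|y|\le1$, is infeasible: take $y=0$ if $|x|\le1$, and $y=1/x$ otherwise. No convex combination of the $f_y$ is SOS, so by Theorem~\ref{th:alt}, $\mJ$ is not a weak Jensen class.
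\end{example}

\section{Conclusions}\label{sec:concl}

We have shown that strict systems of Jensen-type polynomials have infeasibility certificates as short as those of linear systems: $n+1$ terms for scalar inequalities, and the Barvinok--Pataki bound for matrix inequalities. The vanishing of the Jensen defect is the exact condition for this to hold for all right-hand sides. For other systems, the same sparsity costs an error proportional to the defect. The proofs rely on the dimension of polynomial images in place of convexity.

Two questions remain open. One is the true growth of $C(n,m)$, for which we have a lower bound of order $\sqrt m$ when $n=1$ and no explicit upper bound. The other is how to pass efficiently from a given certificate to one of size at most $n+1$.

\appendix

\section{Proof of Proposition~\ref{prop:density}}\label{app:density}

\begin{proof}
Write $\ell(H)=\sum_i\langle\Lambda_i,H(y_i)\rangle$. We first find a continuous density by mollification, as in \cite[Appendix B]{GGL}, and correct its error exactly. We then make its square root polynomial.

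Since $\nu$ has support $\Y$, the form $\int_\Y\langle H,H'\rangle\ud\nu$ is an inner product on $\cH$. For the same reason, given $\tau>0$, there are continuous functions $\chi_i\ge0$ that vanish outside the ball of radius $\tau$ about $y_i$ and satisfy $\int_\Y\chi_i\ud\nu=1$. Define $R_\tau\in\cH$ by
\[
\int_\Y\langle R_\tau,H\rangle\ud\nu=\ell(H)-\int_\Y\Big\langle\sum_i\chi_i\Lambda_i,H\Big\rangle\ud\nu\qquad\forall\,H\in\cH .
\]
For each $H$, the right-hand side tends to zero as $\tau\to0$. Since $\dim\cH<\infty$, it follows that $R_\tau\to0$ uniformly on $\Y$. For small $\tau$, the continuous map $W=\varepsilon I+\sum_i\chi_i\Lambda_i+R_\tau$ is therefore positive definite on $\Y$. It satisfies $\int_\Y\langle W-\varepsilon I,H\rangle\ud\nu=\ell(H)$ on $\cH$.

Let $Q_0=W^{1/2}$, and consider the continuous quadratic map
\[
T:C(\Y,\bS^p)\to\cH^*,\qquad T(Q)(H)=\int_\Y\langle Q^2,H\rangle\ud\nu .
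\]
Its derivative at $Q_0$ is given by $T'(Q_0)[P](H)=\int_\Y\langle Q_0P+PQ_0,H\rangle\ud\nu$. For $P=H\in\cH\setminus\{0\}$, this equals $2\int_\Y\tr(HQ_0H)\ud\nu>0$. So $T'(Q_0)$ is surjective. Symmetric polynomial matrices are dense in $C(\Y,\bS^p)$, and $\cH^*$ is finite-dimensional. Hence $T'(Q_0)$ maps some finite-dimensional space $\mathcal P$ of such matrices bijectively onto $\cH^*$.

Apply the implicit function theorem to $(Q_1,P)\mapsto T(Q_1+P)$ at the point $(Q_0,0)$ of $C(\Y,\bS^p)\times\mathcal P$. For every $Q_1$ close enough to $Q_0$, it gives $P\in\mathcal P$ with $T(Q_1+P)=T(Q_0)$. Choose $Q_1$ polynomial, and put $Q=Q_1+P$.
\end{proof}

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

\begin{proof}
Write the polynomial as $\sum_{i=0}^DP_i(a)\kappa^i$, where $\deg P_i\le D-i$ and necessarily $D\ge1$. Below, only indices with $P_i\not\equiv0$ are considered. These $P_i$ have at most $D(D+1)/2\le D^2$ complex roots in total.

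Divide the given interval into $D^2+1$ open intervals of equal length. One of them contains the real part of no root. Let $U$ be its closed middle third, which has length $l\ge\eta/(6D^2)$. Every root $\zeta$ has distance at least $l$ from $U$, so $|a-\zeta|\le2|a'-\zeta|$ for all $a,a'\in U$. Fixing $a_*\in U$, we obtain
\[
2^{-D}\le|P_i(a)/P_i(a_*)|\le2^D\qquad(a\in U).
\]

Suppose that $a=A(\kappa)\in U$. The terms $P_i(a)\kappa^i$ are nonzero, there are at most $D+1$ of them, and they sum to zero. So the largest modulus is at most $D$ times the second largest. If $i\ne j$ are the corresponding indices, then
\[
\Big|(i-j)\log_2\kappa+\log_2|P_i(a_*)/P_j(a_*)|\Big|\le2D+\log_2D\le3D .
\]
Thus $\log_2\kappa$ lies within $3D$ of one of at most $\binom{D+1}{2}\le D^2$ fixed numbers. By monotonicity, $\{\log_2\kappa\mid A(\kappa)\in U\}$ is an interval, and we have shown that its length is at most $6D^3$.

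Choose $\kappa_0$ with $A(\kappa_0)=\max U$. Since $A$ also takes the value $\min U$, we get $A(2^{6D^3}\kappa_0)\le\min U$. Hence one of the $6D^3$ differences $A(2^j\kappa_0)-A(2^{j+1}\kappa_0)$, $0\le j<6D^3$, is at least $l/(6D^3)\ge\eta/(36D^5)$.
\end{proof}

\end{document}
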